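\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\PT}{\mathrm{PT}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Nearest Neighbor Search for Euclidean Optimal Transport\\ with Approximation $O(\sqrt{\log\log s})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nearest neighbor search in the Wasserstein-$1$ distance among $n$ distributions, each uniform on a multiset of at most $s$ points in Euclidean space. The best published approximation with polynomial space and sublinear query time is $\widetilde O(\log s)$.

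We introduce Floodtree, a data structure with approximation $O(\sqrt{\log\log s})$. For every fixed $\eps>0$ it has preprocessing time $n^{1+\eps}$ and query time $O(\log n)$, up to factors polynomial in $s$, the dimension and the bit length of the coordinates. We also prove a matching lower bound for fixed-radius search by decision trees. It applies to trees of polynomial size whose paths reveal at most $\sqrt n$ bits and $\sqrt n$ candidates, when $s\ge(17\ln n)^2$ and the dimension may be as large as $s$.
\end{abstract}

\section{Introduction}

Let $\mu,\nu$ be finitely supported distributions on $\R^d$, and let $|\cdot|$ be the Euclidean norm. Their Wasserstein-$1$ distance, or Earth Mover's Distance, is
\[
W_1(\mu,\nu)=\min_F\sum_{x,y}F(x,y)\,|x-y|,
\]
where $F$ ranges over the couplings of $\mu$ and $\nu$. It is a standard way to compare images~\cite{RTG00} and text documents~\cite{KSKW15}, which are represented as collections of feature vectors.

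An \emph{$s$-distribution} is the uniform distribution on a multiset of at most $s$ points. We are given $s$-distributions $\mu_1,\dots,\mu_n$ on the ground set $X=\{0,\dots,\Phi\}^d$. For a query $s$-distribution $\nu$ on $X$, a \emph{$c$-approximate nearest neighbor} is a $\mu_i$ with $W_1(\mu_i,\nu)\le c\min_jW_1(\mu_j,\nu)$. This is the setting of the dimension-free bound for the Flowtree algorithm of Backurs, Dong, Indyk, Razenshteyn and Wagner~\cite{BDIRW20}. Their work shows that $c$ need not grow with $n$, $d$ or $\Phi$. We ask how it must grow with $s$ when the search is fast.

\subsection{Prior work}

The classical approach embeds the ground set into a random tree, and hence embeds $W_1$ into $\ell_1$~\cite{Cha02,IT03}. In high dimension it gives approximation $O(\log^2s)$~\cite{AIK08}. Flowtree computes a flow on such a tree and prices it in the true metric. Its approximation is $O(\log^2s)$~\cite{BDIRW20}, a bound later improved to $\widetilde O(\log s)$~\cite{CJLW22}. A recent variant uses kd-trees~\cite{TOKN26}. Used on its own, Flowtree scans the whole dataset.

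Jayaram, Waingarten and Zhang~\cite{JWZ24} used data-dependent hashing to obtain approximation $\widetilde O(\log s)$ with preprocessing time $n^{1+\eps}\poly(sd)$ and query time $n^\eps\poly(sd)$. To our knowledge this is the best published bound. Embeddings into $\ell_1$ meet a logarithmic barrier, both for the hypercube~\cite{KN06} and for grids~\cite{GORY26}.

Doubly logarithmic approximation is known for $\ell_\infty^d$. Indyk's decision tree achieves $O(\log\log d)$~\cite{Ind01}, which is optimal for decision trees~\cite{ACP08}. Related lower bounds follow from metric expansion~\cite{PTW10,KP12}.

\subsection{Our results}

\paragraph{Upper bound.}
Floodtree finds an $O(\sqrt{\log\log s})$-approximate nearest neighbor with probability $0.99$. Up to factors $\poly(s,d,\log\Phi)$, it takes time $n^{1+\eps}$ to build and $O(\log n)$ to query, for any fixed $\eps>0$ (Theorem~\ref{thm:upper}). Compared with~\cite{JWZ24}, both the approximation and the dependence of the query time on $n$ improve at least exponentially.

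\paragraph{Lower bound.}
For a fixed search radius, Floodtree is a decision tree. Under the restrictions stated in the abstract, every decision tree needs approximation $\Omega(\sqrt{\log\log s})$ (Theorem~\ref{thm:lower}). With the $\ell_1$ ground metric the same proof gives $\Omega(\log\log s)$. So in this model the square root depends on Euclidean geometry.

\paragraph{Techniques.}
At each node the query produces one random symbol. The symbol is useful if it is much more likely for the query's neighbor than for an average member of the dataset. A symbol carries $O(\log s)$ bits of information, and this amount can be halved only $J=O(\log\log s)$ times. A count of this kind also drives~\cite{Ind01}. To pay $\sqrt J$ instead of $J$, we charge for the \emph{square} of each displacement. The difficulty is that $W_1$ controls only first moments, and its cost may be spread over many scales.

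Like Flowtree, we use the flow itself and not only its cost. We take an optimal flow to a pivot distribution, put the cost of each edge on its endpoints, and let this load spread over a net, avoiding places that are unusual for the dataset. We call the result a \emph{flood}. The price of spreading penalizes drift, which makes the flood stable to second order.

If much of the query's transport lies deep inside the flooded region, a point of the flood is a useful symbol. Otherwise, the flow can be rerouted so that its endpoints carry only $O(\log\log s)$ bits. Smoothing in Hilbert space shows that the directions of the edges need only $O(1)$ more bits. A first-order argument then suffices, since it pays only the logarithm of this information.

Several ingredients are borrowed. The drift penalty is a barycentric transport cost~\cite{GRST17}, and the smoothing is due to Lasry and Lions~\cite{LL86}. We regularize flows by entropy, as in~\cite{Cut13}, and update priors by Blahut--Arimoto steps~\cite{Bla72}. Symbols are drawn by the Poisson method of~\cite{LE18,LA21}. A different split into dense and sparse cases appears in~\cite{JWZ24}.

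\paragraph{Limitations.}
The constants and the degree of the polynomial in $s$ are very large, and we report no experiments. The upper bound is for $s$-distributions, not arbitrary real weights. The lower bound does not cover general data structures.

\section{Preliminaries: Flows and Sampling}

Assume $s\ge16$ and $n\ge2$. We write $|M|$ for the mass of a measure $M$, $\mathbf 1_x$ for a point mass, and $\ip fb=\sum_xf(x)b(x)$. Relative entropy $\KL$ uses natural logarithms, so Pinsker's inequality reads $\norm{P-Q}_1\le\sqrt{2\KL(Q\|P)}$.

\paragraph{Flows.}
A flow $F$ assigns nonnegative masses to finitely many edges $e=(x,y)$, of length $|e|=|x-y|$. Its cost is $\sum_eF(e)|e|$, and its boundary is $\partial F=\sum F(x,y)(\mathbf 1_x-\mathbf 1_y)$. For a signed measure $b$ of total mass zero, let $\norm b$ be the least cost of a flow with boundary $b$. By Kantorovich duality, $\norm b=\max\ip fb$ over $1$-Lipschitz $f$, and $W_1(\mu,\nu)=\norm{\mu-\nu}$.

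\paragraph{Partial transport.}
Let $p$ be a positive $1$-Lipschitz function. A partial plan from $\nu$ to $\sigma$ is a flow with marginals at most $\nu$ and $\sigma$. It pays its cost, plus $p(x)$ for each unit of $\nu$ or $\sigma$ left at $x$. The least payment is
\begin{equation}\label{eq:pt}
\PT_p(\nu,\sigma)=\max\{\ip f{\nu-\sigma}: f\text{ is $1$-Lipschitz and }|f|\le p\}.
\end{equation}
This is Kantorovich duality for the metric $\min\{|x-y|,p(x)+p(y)\}$, with an extra point at distance $p(x)$ from $x$. In particular, $\PT_{\tau p}\ge\tau\PT_p$ for $0<\tau\le1$.

If $\nu,\sigma$ come from multisets of sizes $s',s''\le s$, we choose optimal plans and partial plans whose masses are multiples of $1/(s's'')$. Their nonzero masses are then at least $1/s^2$.

\paragraph{Correlated sampling.}
Give each symbol $e$ of a finite alphabet an independent unit-rate Poisson process $\xi_{e,1}<\xi_{e,2}<\cdots$. For a distribution $Q$, let $e_Q$ minimize $\xi_{e,1}/Q(e)$. For a positive distribution $P$, sort all pairs $(e,i)$ by $\xi_{e,i}/P(e)$, and let $\rk_P(e)$ be the position of $(e,1)$. We need the following form of the Poisson matching lemma~\cite{LA21}. The appendix contains all proofs.

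\begin{lemma}\label{lem:poisson}
Let $\alpha>1$ and $\zeta(\alpha)=\sum_{k\ge1}k^{-\alpha}$. Then $e_Q$ has law $Q$, and
\[
\sum_e\rk_P(e)^{-\alpha}\le\zeta(\alpha),\qquad
\E\,\rk_P(e)^{-\alpha}\le\zeta(\alpha)P(e),\qquad
\E\ln\rk_P(e_Q)\le\KL(Q\|P)+\sqrt{2\KL(Q\|P)}.
\]
\end{lemma}

\section{Floodtree}

In \emph{$(c,r)$-near neighbor search}, some $\mu_i$ is within distance $r$ of the query, and we must return one within distance $cr$.

\paragraph{Tests.}
Let $w$ be a probability distribution on the dataset. A \emph{test} consists of a finite alphabet, a positive distribution $P_\mu$ on it for each $\mu\in\supp w$, and a rule giving a distribution $Q_\nu$ for each query $\nu$. Put $\bar P=\sum_\mu w(\mu)P_\mu$. The \emph{gain} of $\nu$ is $\KL(Q_\nu\|\bar P)$. Its \emph{loss} against $\mu$ is $\KL(Q_\nu\|P_\mu)$.

\begin{lemma}[Main lemma]\label{lem:main}
There are absolute constants $c_0\in(0,1)$ and $C_0$ with the following property. Let $\eta\in(0,1)$, $r>0$ and $c=C_0\eta^{-3}\sqrt{\log\log s}$. For every $w$ there is a random test such that, for every query $\nu$:
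\begin{enumerate}
\item[(a)] The expected loss against each $\mu\in\supp w$ with $W_1(\mu,\nu)\le r$ is at most $\eta$.
\item[(b)] If $w\{\mu:W_1(\mu,\nu)\le cr\}\le1/10$, the expected gain is at least $c_0$.
\end{enumerate}
The rule for $Q_\nu$ has size and running time $\poly(s,d,\log\Phi,|\log r|,1/\eta)$. Building the test takes $|\supp w|$ times such a polynomial.
\end{lemma}

\paragraph{Preprocessing.}
Given $\eps\in(0,1)$, let $\alpha\ge2$ be the least integer with $\ln\zeta(\alpha)\le c_0\eps/3200$. Define $\eta$ by $\alpha(\eta+\sqrt{2\eta})=c_0\eps/1600$, and let $T=\lceil400\ln n/c_0\rceil$.

Each node $v$ has weights $w_v$ on the dataset, all equal to $1$ at the root. It stores $50$ candidates drawn independently in proportion to $w_v$. If its depth is less than $T$, it also draws a test for the normalized weights, and fresh Poisson processes. Its child for the symbol $e$ has weights
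\[
w_v(\mu)\cdot\rk_{P_\mu}(e)^{-\alpha}.
\]
Weights below $n^{-\eps/4}$ are set to zero, and children with no weight are omitted.

\paragraph{Query.}
Starting at the root, compute $Q_\nu$ and move to the child $e_{Q_\nu}$, for as long as possible. Return the candidate on this path that is closest to $\nu$ in $W_1$.

\subsection{Worst-case bounds}

Running times count arithmetic operations on reals. Precision is treated in Appendix~\ref{app:comp}.

\begin{theorem}[Floodtree upper bound]\label{thm:upper}
Let $\eps\in(0,1)$. Any $n$ $s$-distributions on $\{0,\dots,\Phi\}^d$ can be preprocessed in time and space $n^{1+\eps}\poly(s,d,\log\Phi,1/\eps)$ so that the following holds. For each fixed query $s$-distribution on this set, with probability at least $0.99$, an $O(\eps^{-7}\sqrt{\log\log s})$-approximate nearest neighbor in $W_1$ is returned in time $\poly(s,d,\log\Phi,1/\eps)\log n$. For a fixed radius, a single Floodtree achieves this approximation with probability at least $0.97$.
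\end{theorem}

A \emph{decision tree} algorithm builds a tree from the dataset. Each node has a self-delimiting binary label, which includes its number of children. The query chooses a child as an arbitrary function of itself and the labels seen so far. Each leaf holds a list of candidates, and the search succeeds if the list contains a valid answer. Both stages may use shared randomness and unlimited computation.

\begin{theorem}[Decision tree lower bound]\label{thm:lower}
Fix $C\ge1$, let $n$ be large enough, and let $s\ge(17\ln n)^2$. Consider a decision tree algorithm for $(c,\sqrt2)$-near neighbor search among $n$ $s$-distributions on $\{0,\dots,s\}^s$. Suppose it has at most $n^C$ leaves, at most $\sqrt n$ label bits on each path, and lists of size at most $\sqrt n$. If it succeeds with probability at least $1/2$ on every input, then
\[
c=\Omega\Big(\sqrt{\log\log s/\log(2C)}\Big).
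\]
With the $\ell_1$ ground metric and radius $2$, the bound is $c=\Omega(\log\log s/\log(2C))$.
\end{theorem}

For fixed $\eps$, a Floodtree meets these size restrictions with $C=3$ whenever $s$, $d$ and $\log\Phi$ are at most a small enough power of $n$. The two theorems therefore match for $(17\ln n)^2\le s\le n^{\gamma}$, where $\gamma>0$ is an absolute constant.

\section{The Tests}\label{sec:tests}

We now construct the test of Lemma~\ref{lem:main}. Let $\delta>0$ be a sufficiently small absolute constant, and let $\beta=\eta/100$.

\subsection{Normalization}

Let $G$ be a $D\times d$ matrix of independent signs divided by $\sqrt D$, where $D=\lceil15\ln(10s^2)\rceil$. By~\cite{Ach03}, for every $x$,
\begin{equation}\label{eq:jl}
\E|Gx|^2=|x|^2,\qquad \Pr\big[|Gx|<|x|/2\big]\le e^{-D/15}\le1/(10s^2).
\end{equation}
Apply $G$ to all distributions, and draw a pivot $\sigma\sim w$. Let $R$ be the least radius $R\ge cr$ such that the closed $W_1$-ball of radius $R$ about $\sigma$ has weight at least $1/2$. Scale $\R^D$ by $1/R$. The lemmas of this section refer to the projected and scaled distributions.

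Write $b_\mu=\mu-\sigma$, and call $\mu$ \emph{central} if $\norm{b_\mu}\le3$. The atoms of a central distribution lie within $3s$ of $\supp\sigma$. Put
\[
\omega(x)=\delta\,(1+\dist(x,\supp\sigma)).
\]
Take a grid that is a $(\delta/80)$-net of the unit ball, with $O(1/\delta)^D$ points. Let $Y$ be the union of its dilates by $2^i$, $0\le i\le\lceil\log_23s\rceil$, centered at each atom of $\sigma$. Then $N=|Y|=s^{O(1)}$, and every atom $x$ of a central distribution satisfies
\begin{equation}\label{eq:net}
\dist(x,Y)\le\omega(x)/40.
\end{equation}

Let $J=\ln(2+\ln N)$, and let $H$ be the set of powers of two in $[\delta/(20\sqrt J),2s^2]$. Set
\[
\tau=\frac{\beta^2}{160\sqrt J},\qquad
\Lambda=\max\Big\{1+8|H|J,\ \frac1{\tau\delta}\Big\},\qquad
A=\frac{3\ln\Lambda}{\beta}.
\]
Thus $J=O(\log\log s)$ and $\Lambda=\poly(\log s,1/\beta)$. Each of $2$, $\ln A$ and $\ln(1+\Lambda^2)$ is at most $\beta A$.

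\subsection{The flood test}

\paragraph{Floods.}
For central $\mu$, let $F_\mu$ be an optimal plan from $\mu$ to $\sigma$. Its \emph{load} is
\[
C_\mu=\sum_{e=(x,y)}F_\mu(e)(1+|e|)(\mathbf 1_x+\mathbf 1_y),\qquad |C_\mu|\le8.
\]
The price of spreading a point $x$ to a distribution $\kappa$ on $Y$ is
\[
B(\kappa,x)=\E_{Z\sim\kappa}|Z-x|^2+|\E_{Z\sim\kappa}Z-x|^2.
\]
Fix a measure $\pi\ge1/N$ on $Y$. Let $\varphi$ be the convex function with $\varphi(0)=0$ and $\varphi'(t)=\ln(1+\ln(1+t)/A)$. Choose distributions $\kappa^\mu_{x,h}$ on $Y$, for $x\in\supp C_\mu$ and $h\in H$, to minimize
\begin{equation}\label{eq:flood}
\sum_{x,h}C_\mu(x)\frac{B(\kappa^\mu_{x,h},x)}{h^2}+\sum_{z\in Y}\pi(z)\,\varphi\Big(\frac{L_\mu(z)}{\pi(z)}\Big),
\qquad L_\mu=\sum_{x,h}C_\mu(x)\kappa^\mu_{x,h}.
\end{equation}
The measure $L_\mu$ is the \emph{flood} of $\mu$. For non-central $\mu$, put $L_\mu=0$. Define
\[
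I_\mu=\ln(1+L_\mu/\pi),\qquad g_\mu=\ln(1+I_\mu/A).
\]
Since $|L_\mu|\le8|H|\le\Lambda$, we have $0\le g_\mu\le J$. Program~\eqref{eq:flood} is convex, and its optimality condition is:
\begin{equation}\label{eq:best}
\kappa^\mu_{x,h}\ \text{ minimizes }\ B(\kappa,x)/h^2+\ip{g_\mu}\kappa\ \text{ over distributions $\kappa$ on $Y$.}
\end{equation}

\paragraph{The data side.}
The alphabet is $Y\cup\{\bot\}$. Put
\[
P_\mu(z)=\frac{\pi(z)+L_\mu(z)}{\Lambda(A+I_\mu(z))}\qquad(z\in Y).
\]
These masses sum to at most $2/A\le\beta$ when $|\pi|\le\Lambda$, and $\bot$ gets the rest. We use the measure $\pi$ given by the next lemma.

\begin{lemma}\label{lem:prior}
One can compute $\pi\ge1/N$ with $|\pi|\le\Lambda$ and $\bar P\le\pi$ on $Y$, by solving \eqref{eq:flood} at most $N\Lambda+1$ times for each $\mu\in\supp w$.
\end{lemma}

\paragraph{The query side.}
Call $\nu$ \emph{remote} if $\norm{b_\nu}>2$. Otherwise define
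\[
S=\{z\in Y:I_\nu(z)\le A\},\qquad
\ell(x)=\max\big\{\omega(x),\ \min\{\dist(x,S),s^2\}\big\}.
\]
The set $S$ is the part of the net that stays dry. It is nonempty because $|L_\nu|\le\Lambda|\pi|$. The function $\ell$ is $1$-Lipschitz, and lies in $[\delta,s^2]$ on the atoms of $\nu$ and $\sigma$. Call $\nu$ \emph{rare} if $\PT_\ell(\nu,\sigma)\ge100\delta$, and \emph{ordinary} otherwise. Remote and ordinary queries use $Q_\nu=\mathbf 1_\bot$.

For a rare query, take an optimal partial plan for the smaller penalty $\tau\ell$. Let $M$ be the measure that records its payments: the cost of each edge is placed at its tail, and each penalty where it is paid. Then $|M|\ge100\tau\delta$.

An \emph{assignment to $\mu$} is a measure on pairs $(a,x)$ with $|a-x|\le2\tau\ell(a)/\beta$, whose marginals are at most $M$ and $2C_\mu$. The next lemma says that every neighbor of $\nu$ has load close to most of $M$, however different its optimal flow may be.

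\begin{lemma}[Localization]\label{lem:local}
If $\nu$ is rare and $\mu$ is central, there is an assignment to $\mu$ of mass at least $(1-2\beta)|M|-2W_1(\mu,\nu)$.
\end{lemma}

The query computes a maximum assignment $\Pi$ to itself. Let $h(a)$ be the largest power of two not exceeding $\ell(a)/(10\sqrt J)$. Put
\[
q=\frac1{|M|}\sum_{a,x}\Pi(a,x)\,\kappa^\nu_{x,h(a)},\qquad
Q_\nu(z)=\frac{q(z)}{A+I_\nu(z)}\quad(z\in Y),
\]
and give the remaining mass to $\bot$.

\begin{lemma}[Flood test]\label{lem:flood}
The loss of $\nu$ against any $\mu$ is at most $8\beta+W_1(\mu,\nu)/(50\tau\delta)$. The gain of a rare query is at least $1/4$.
\end{lemma}

\subsection{The flow tests}

For an edge $e$, let $i(e)$ be the least integer $i\ge0$ with $|e|\le2^i$. Let $\mathcal F$ be the polytope of flows on $Y$ that use edges of length at most $6s^2$ and satisfy $\sum_eF(e)2^{i(e)}\le16$.

A flow $F\in\mathcal F$ emits a symbol as follows. Pick $e=(z,z')$ with probability $F(e)2^{i(e)}/16$, and emit $\bot$ if no edge is picked. Draw $u\in\{\pm1\}^D$ with independent coordinates and mean $(z-z')/2^{i(e)}$. Emit $(i(e),+,z,u)$ or $(i(e),-,z',u)$ with equal probability. The alphabet consists of $\bot$ and all tuples $(i,\pm,z,u)$ with $0\le i\le\lceil\log_26s^2\rceil$, so it has size $s^{O(1)}$.

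Let $P^\circ[F]$ be the law of the symbol, and let $P[F]$ be the average of $P^\circ[F]$ and the uniform distribution. Both are affine in $F$. Let $\rho^\circ$ give $\bot$ with probability $1/2$, and otherwise a tuple with independent entries, where $z\sim\pi/|\pi|$ and the others are uniform. Let $\rho$ be the average of $\rho^\circ$ and the uniform distribution.

The implied constants in the next two lemmas do not depend on $\delta$.

\begin{lemma}[Decoding]\label{lem:decode}
For $F,F'\in\mathcal F$, we have $\norm{\partial F-\partial F'}=O\big(\norm{P[F]-P[F']}_1^{1/4}\big)$.
\end{lemma}

\begin{lemma}[Rerouting]\label{lem:reroute}
If $\nu$ is ordinary, some $F\in\mathcal F$ satisfies $\norm{b_\nu-\partial F}=O(\sqrt\delta)$ and $\KL(P[F]\|\rho)=O(A)$.
\end{lemma}

Let $k=\lceil\log_2A\rceil$, $\theta_j=\delta2^{-j}$ and $\rho_{k+1}=\rho$. For $j=k,k-1,\dots,0$, and for every data or query distribution $\mu$, define
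\begin{equation}\label{eq:flow}
F_{\mu,j}\in\operatorname*{argmin}_{F\in\mathcal F}\ \norm{b_\mu-\partial F}+\theta_j\KL(P[F]\|\rho_{j+1}),
\qquad \rho_j=\sum_\mu w(\mu)P[F_{\mu,j}].
\end{equation}
Flow test $j$ uses $P_\mu=P[F_{\mu,j}]$ and $Q_\nu=P[F_{\nu,j}]$. Let $\bar b=\sum_\mu w(\mu)\partial F_{\mu,0}$.

\begin{lemma}[Flow tests]\label{lem:flowtests}
The loss in flow test $j$ is at most $2W_1(\mu,\nu)/\theta_j$. If $\nu$ is ordinary and its gains $K_j$ satisfy $\sum_j2^{-j}K_j\le\delta$, then $\norm{b_\nu-\bar b}\le1/10$.
\end{lemma}

\subsection{The combined test}

The \emph{radial test} about $b$ gives each data or query distribution $\mu$ the Bernoulli distribution with parameter $\frac14+\frac12\min\{1,\norm{b_\mu-b}/2\}$.

The test of Lemma~\ref{lem:main} is the flood test with probability $1/4$, and flow test $j$ with probability $2^{-j}/8$. The radial tests about $0$ and about $\bar b$ share the remaining probability equally.

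\appendix
\section{Proofs}

\subsection{Floodtree Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
The times $\xi_{e,i}/P(e)$ form a unit-rate Poisson process whose marks $e$ are i.i.d.\ with law $P$. The same holds for $Q$. This gives the law of $e_Q$ and the second inequality. The first inequality holds because the ranks are distinct.

The minimum $t=\min_e\xi_{e,1}/Q(e)$ has mean $1$ and is independent of $e_Q$. Given $t$ and $e_Q=e$, the process of each other symbol $f$ is Poisson on $(Q(f)t,\infty)$. Its arrivals precede $(e,1)$ in the order of $P$ when they are below $P(f)Q(e)t/P(e)$. With $v=\frac12\norm{P-Q}_1$, we get
\[
\E[\rk_P(e)\mid e_Q=e]=\sum_f\max\Big\{Q(f),\frac{P(f)Q(e)}{P(e)}\Big\}\le(1+v)\max\Big\{1,\frac{Q(e)}{P(e)}\Big\}.
\]
Also $\sum Q\ln^+(Q/P)=\KL(Q\|P)+\sum_{Q<P}Q\ln(P/Q)\le\KL(Q\|P)+v$. By Jensen's inequality, $\E\ln\rk_P(e_Q)\le\KL(Q\|P)+2v$. Now apply Pinsker's inequality.
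\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\alpha=O(\log(2/\eps))$ and $\eta=\Omega(\eps^2/\alpha^2)$, so $c=O(\eps^{-7}\sqrt{\log\log s})$.

\emph{Size and time.} By Lemma~\ref{lem:poisson}, the total weight at each depth is at most $n\zeta(\alpha)^T\le n^{1+\eps/4}$. So each depth has at most $n^{1+\eps/2}$ pairs $(v,\mu)$ with $w_v(\mu)>0$. Only ranks up to $n^{\eps/4}$ matter, so that many arrivals per symbol suffice. The bounds follow from Lemma~\ref{lem:main} and $T=O(\log n)$.

\emph{Correctness.} Let $W_1(\mu^*,\nu)\le r$. Call a node \emph{dense} if more than a tenth of its weight lies within $cr$ of $\nu$. Follow the query, and stop at the first time $t^*$ when the node is dense, or the weight of $\mu^*$ is set to zero, or the depth is $T$.

Let $V_t$ be the total weight at time $t$, and let $V'_t\ge V_t$ be its value before small weights are removed. Let $e^{-U_t}$ be the factor that multiplies the weight of $\mu^*$ in step $t$. Condition on a history with $t<t^*$. Given the test, Lemma~\ref{lem:poisson} yields
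\[
\E[V'_{t+1}/V_t\mid e_{Q_\nu}=e]\le\zeta(\alpha)\bar P(e)/Q_\nu(e).
\]
By Jensen's inequality and Lemmas~\ref{lem:poisson} and~\ref{lem:main},
\[
\E\ln(V_t/V'_{t+1})\ge c_0-\ln\zeta(\alpha)\ge c_0/2,\qquad
\E U_t\le\alpha(\eta+\sqrt{2\eta})=c_0\eps/1600.
\]
The total $V'_{t^*}$ includes the weight $\exp(-\sum_{t<t^*}U_t)$ of $\mu^*$. Hence
\[
\sum_{t<t^*}\ln(V_t/V'_{t+1})\le\ln n+\sum_{t<t^*}U_t.
\]
Taking expectations gives $\E t^*\le4\ln n/c_0$, and then $\E\sum_{t<t^*}U_t\le(\eps/400)\ln n$. By Markov's inequality, reaching depth $T$ and losing $\mu^*$ each have probability at most $0.01$. At a dense node, all candidates are invalid with probability at most $0.9^{50}<0.01$. So one tree succeeds with probability at least $0.97$.

\emph{Nearest neighbors.} Distances between distinct $s$-distributions on $X$ lie in $[1/s^2,\sqrt d\,\Phi]$. Build two trees for each power of two $r\in[1/(4cs^2),2\sqrt d\,\Phi]$, and return the best candidate from all of them. If a tree with the least valid radius succeeds, the answer is $2c$-approximate. This includes the case of distance zero.
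\end{proof}

\subsection{The Flood Test}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
Start from $\pi\equiv1/N$. For $z\in Y$, put $t_\mu=L_\mu(z)/\pi(z)$ and
\[
\Gamma(z)=\sum_\mu w(\mu)\big[\varphi(t_\mu)-2\varphi(t_\mu/2)\big].
\]
While some $z$ has $\Gamma(z)>2$, double $\pi(z)$ and recompute the floods.

Let $v_\mu(\pi)\ge0$ be the optimum of~\eqref{eq:flood} minus the least possible value of its first sum, with $v_\mu=0$ for non-central $\mu$. Consider $\Psi=|\pi|+\sum_\mu w(\mu)v_\mu(\pi)$. The second sum in~\eqref{eq:flood} is always at most $8|H|J$, so initially $\Psi\le\Lambda$. A doubling raises $|\pi|$ by $\pi(z)$. Even with the floods unchanged, it lowers the average objective by $\pi(z)\Gamma(z)>2\pi(z)$. So $\Psi$ drops by at least $1/N$. There are therefore at most $N\Lambda$ doublings, and $|\pi|\le\Lambda$ throughout.

For $1\le u\le t$ we have $\varphi'(u)-\varphi'(u/2)\ge\ln(4/3)/(A+\ln(1+t))$. Thus, for all $t\ge0$,
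\[
\varphi(t)-2\varphi(t/2)=\int_0^t\big[\varphi'(u)-\varphi'(u/2)\big]du\ge\frac{t-1}{4(A+\ln(1+t))}.
\]
At termination, this gives $\Lambda\bar P(z)/\pi(z)\le4\Gamma(z)+2/A\le10\le\Lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $p=\tau\ell$, and let $f$ attain the maximum in~\eqref{eq:pt}. By complementary slackness, $f(x)-f(y)=|x-y|$ on the edges of the partial plan. Also $f=p$ where mass of $\nu$ is left, and $f=-p$ where mass of $\sigma$ is left.

Fix a nonempty $U\subseteq\supp M$. Let $U^+$ be the union over $a\in U$ of the closed balls of radius $2p(a)/\beta$ about $a$. Define
\[
\chi(x)=\big(1-\beta\,\dist(x,U)/p(x)\big)^+.
\]
Then $\chi=1$ on $U$. Since $p$ is $\tau$-Lipschitz and $\tau\le\beta/2$, the function $\chi$ vanishes outside $U^+$. The product $p\chi$ is $(\tau+\beta)$-Lipschitz, so
\[
p(y)|\chi(x)-\chi(y)|\le|(p\chi)(x)-(p\chi)(y)|+\chi(x)|p(x)-p(y)|\le2\beta|x-y|.
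\]
As $|f|\le p$, it follows that
\[
\big|(f\chi)(x)-(f\chi)(y)-\chi(x)(f(x)-f(y))\big|\le2\beta|x-y|.
\]
In particular, $f\chi$ is $2$-Lipschitz. Summing over the edges and the leftover masses of the partial plan gives
\[
\ip{f\chi}{b_\nu}\ge\ip\chi M-2\beta|M|\ge M(U)-2\beta|M|.
\]
Only edges of $F_\mu$ with an endpoint in $U^+$ contribute to $\ip{f\chi}{b_\mu}$, so $\ip{f\chi}{b_\mu}\le2C_\mu(U^+)$. Therefore
\[
M(U)-2C_\mu(U^+)\le2\beta|M|+2W_1(\mu,\nu).
\]
The lemma follows from the max-flow min-cut theorem.
\end{proof}

The next lemma is the source of the square root. Its error term is quadratic in the displacement.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $\kappa=\kappa^\nu_{x,h}$, $\tilde\kappa=\kappa^\mu_{\tilde x,h}$ and $\Delta=g_\nu-g_\mu$. Then $\ip\Delta\kappa\le\ip\Delta{\tilde\kappa}+4|x-\tilde x|^2/h^2$.
\end{lemma}

\begin{proof}
Let $\bar\kappa=(\kappa+\tilde\kappa)/2$. Let $u$ be the mean of $\kappa$ minus the mean of $\tilde\kappa$, and let $v=x-\tilde x$. Consider
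\[
B(\bar\kappa,x)+B(\bar\kappa,\tilde x)-B(\kappa,x)-B(\tilde\kappa,\tilde x).
\]
The first terms of $B$ contribute $u\cdot v$. The second terms contribute $\frac12|v|^2-\frac12|u-v|^2$. The total is $2u\cdot v-\frac12|u|^2\le2|v|^2$. Now apply~\eqref{eq:best} to $\kappa$ and to $\tilde\kappa$, both times with competitor $\bar\kappa$, and add. This gives $\frac12\ip\Delta{\kappa-\tilde\kappa}\le2|v|^2/h^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flood}]
The symbol $\bot$ contributes at most $-\ln(1-\beta)\le2\beta$ to the loss. This settles remote and ordinary queries, so let $\nu$ be rare.

\emph{Loss.} Let $\tilde\Pi$ be a maximum assignment to $\mu$, or zero if $\mu$ is not central. Draw $a\sim M/|M|$. Given $a$, independently pick $x$ with probability $\Pi(a,x)/M(a)$ and $\tilde x$ with probability $\tilde\Pi(a,\tilde x)/M(a)$. Either may be undefined. By Lemma~\ref{lem:local},
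\begin{equation}\label{eq:undef}
\Pr[x\text{ undefined}]\le2\beta,\qquad
\Pr[\tilde x\text{ undefined}]\le2\beta+W_1(\mu,\nu)/(50\tau\delta).
\end{equation}
The second bound also holds for non-central $\mu$, since then $W_1(\mu,\nu)\ge1$.

When the points are defined, draw $Z\sim\kappa^\nu_{x,h(a)}$ and $\tilde Z\sim\kappa^\mu_{\tilde x,h(a)}$. Their laws $q$ and $\tilde q$ have mass at most $1$. Since $2/|M|\le\Lambda$, they satisfy $q\le\Lambda L_\nu$ and $\tilde q\le\Lambda L_\mu$. With $\Delta=g_\nu-g_\mu$, Jensen's inequality gives
\[
\ip{\Delta^+}{\tilde q}\le\frac1A\sum_z\tilde q(z)\ln\Big(1+\frac{L_\nu(z)}{L_\mu(z)}\Big)\le\frac{\ln(1+\Lambda^2)}A\le\beta.
\]
In the same way, $\ip{\Delta^-}q\le\beta$.

Let $\mathcal G$ be the event that both points are defined. On $\mathcal G$ we have $|x-\tilde x|\le4\tau\ell(a)/\beta$ and $h(a)\ge\ell(a)/(20\sqrt J)$. So the error term in Lemma~\ref{lem:exchange} is at most $(160\tau\sqrt J/\beta)^2\le\beta$. Hence
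\begin{equation}\label{eq:delta}
\E[\Delta^+(Z);\mathcal G]\le\ip{\Delta^-}q+\ip{\Delta^+}{\tilde q}+\beta\le3\beta.
\end{equation}

The function $I\mapsto e^I/(A+I)$ is increasing, and $q\le\Lambda\pi e^{I_\nu}$. So on $Y$ we have $Q_\nu/P_\mu\le\Lambda^2\exp((I_\nu-I_\mu)^+)$. Moreover,
\[
\frac{(I_\nu-I_\mu)^+}{A+I_\nu}=(1-e^{-\Delta})^+\le\min\{1,\Delta^+\}.
\]
The loss is therefore at most $2\beta+(2\ln\Lambda)/A+\ip{\min\{1,\Delta^+\}}q$. By~\eqref{eq:undef} and~\eqref{eq:delta}, this is at most $8\beta+W_1(\mu,\nu)/(50\tau\delta)$.

\emph{Gain.} We first show that $q(Y\setminus S)\ge3/4$. An edge $(x,y)$ of the partial plan has length at most $\tau\ell(x)+\tau\ell(y)$, and hence at most $3\tau\ell(x)$. Thus $M\le3\tau\ell\cdot(\nu+\sigma)$. Since $\ip\omega{\nu+\sigma}\le4\delta$, the points with $\ell(a)=\omega(a)$ have $M$-mass at most $12\tau\delta\le0.12|M|$.

Every other point $a$ has $\omega(a)<\ell(a)\le\dist(a,S)$. Its partner $x$ is within $\ell(a)/2$ of it, so $\dist(x,S)\ge\ell(a)/2$. By~\eqref{eq:net}, $\dist(x,Y)\le\ell(a)/20$. Use the nearest net point as a competitor in~\eqref{eq:best}. Given $a$ and $x$, we get
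\[
\E|Z-x|^2\le2(\ell(a)/20)^2+Jh(a)^2\le0.015\,\ell(a)^2.
\]
So $Z\in S$ with probability at most $0.06$. Altogether, $q(Y\setminus S)\ge1-0.12-2\beta-0.06\ge3/4$.

By Lemma~\ref{lem:prior}, on the support of $q$,
\[
\ln(Q_\nu/\bar P)\ge I_\nu-\ln(A+I_\nu)-\ln^+\big((\pi+L_\nu)/q\big).
\]
Sum this against $Q_\nu=q/(A+I_\nu)$. The first term gives at least $q(Y\setminus S)/2$. The second subtracts at most $(\ln A)/A\le\beta$. By Jensen's inequality, the third subtracts at most $\ln(1+2\Lambda)/A\le\beta$. The symbol $\bot$ contributes at least $Q_\nu(\bot)-1\ge-1/A\ge-\beta$. So the gain is at least $3/8-3\beta\ge1/4$.
\end{proof}

\subsection{The Flow Tests}

We use the following theorem of Lasry and Lions~\cite{LL86}. Let $f$ be a bounded $1$-Lipschitz function on a Hilbert space, and let $t>0$. Then
\[
x\mapsto\sup_y\inf_z\Big\{f(z)+\frac{|z-y|^2}{4t}-\frac{|y-x|^2}{2t}\Big\}
\]
is $1$-Lipschitz, differs from $f$ by at most $t$, and has a $(1/t)$-Lipschitz gradient.

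\begin{proof}[Proof of Lemma~\ref{lem:decode}]
Let $f$ be $1$-Lipschitz. Since $Y$ is finite, we may assume that $f$ is bounded. Fix $K\ge1$, and let $f_i$ be the smoothing of $f$ with $t=K2^i$. Define $\psi(\bot)=0$ and
\[
\psi(i,\pm,z,u)=\pm2^{1-i}(f-f_i)(z)+\nabla f_i(z)\cdot u.
\]
Condition on the emitting edge $e=(z,z')$, and write $i=i(e)$. Then
\[
2^i\,\E\psi=(f-f_i)(z)-(f-f_i)(z')+\tfrac12\big(\nabla f_i(z)+\nabla f_i(z')\big)\cdot(z-z').
\]
This differs from $f(z)-f(z')$ by at most $|e|^2/(K2^i)\le2^i/K$. Summing over edges gives
\[
\big|\ip f{\partial F}-16\ip\psi{P^\circ[F]}\big|\le16/K.
\]
For $|v|\le1$, the mean and the variance of $v\cdot u$ are at most $1$ in absolute value. So $\E\psi^2\le8K^2+4\le12K^2$ for every edge. Put $\epsilon_1=\norm{P[F]-P[F']}_1\le1$. By the Cauchy--Schwarz inequality,
\[
\big|\ip\psi{P^\circ[F]-P^\circ[F']}\big|^2\le2\epsilon_1\ip{\psi^2}{P^\circ[F]+P^\circ[F']}\le48K^2\epsilon_1.
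\]
Thus $\norm{\partial F-\partial F'}=O(1/K+K\sqrt{\epsilon_1})$. Take $K=\epsilon_1^{-1/4}$, or let $K\to\infty$ if $\epsilon_1=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reroute}]
\emph{Paths between dry points.} Take an optimal partial plan for the penalty $\ell$. It pays less than $100\delta$. Any mass left at a point $x$ is at least $1/s^2$, so $\ell(x)<s^2$ there, and hence $\dist(x,S)\le\ell(x)$. Send the leftover mass of $\nu$ to the nearest points of $S$, and supply the leftover mass of $\sigma$ from the nearest points of $S$. This gives a flow $F'$ of cost at most $100\delta$, such that $b^\circ=b_\nu-\partial F'$ is supported on $S$.

The sum of $F_\nu$ and the reversal of $F'$ has boundary $b^\circ$ and cost at most $3$. Decompose it into cycles, which we discard, and paths between distinct points of $S$. Write $m$ and $\lambda$ for the mass and length of a path. By integrality we may take $m\ge1/s^2$. Then $\sum m\lambda\le3$, and every path has $\lambda\le3s^2$.

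Call a path \emph{good} if its edges from $F'$ have total length at most $\sqrt\delta\lambda$. The other paths have $\sum m\lambda\le100\sqrt\delta$, and we discard them. Each good path uses an edge of $F_\nu$, so the good paths have total mass at most $1$.

\emph{Moving the ends.} Consider a good path from $a$ to $a'$. The edges that begin within its first $2\sqrt\delta\lambda$ units of length cover that portion of it. So those among them that belong to $F_\nu$ have total length at least $\sqrt\delta\lambda$. Pick one of these in proportion to its length. An edge $e$ is picked with probability at most
\begin{equation}\label{eq:pick}
\min\{1,\ |e|/(\sqrt\delta\lambda)\}.
\end{equation}
Its tail $x$ satisfies $|x-a|\le2\sqrt\delta\lambda\le s^2$. Hence $\dist(x,S)\le\ell(x)\le2\sqrt\delta\lambda+\omega(x)$.

Let $h\in H$ lie in $[\ell(x),2\ell(x))$, and draw $z\sim\kappa^\nu_{x,h}$. Using the nearest point of $S$ as a competitor in~\eqref{eq:best} gives
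\[
\E\big[|z-x|^2/h^2+g_\nu(z)\big]\le2+\ln2\le3.
\]
Condition on the bracket being at most $6$, an event of probability at least $1/2$. Then
\[
I_\nu(z)\le e^6A,\qquad |z-a|\le|x-a|+5\ell(x)\le12\sqrt\delta\lambda+5\omega(x).
\]
Choose $z'$ near $a'$ in the same way, using heads of edges. Replace the path by the edge $(z,z')$ with mass $m$ if $|z-z'|\le2\lambda$, and by nothing otherwise. Let $F$ be the expectation of the resulting flow.

\emph{Error.} In both cases the boundary changes by at most $m(|z-a|+|z'-a'|)$ in norm. In the second case this holds because
\[
|a-a'|\le\lambda<|z-z'|-\lambda\le|z-a|+|z'-a'|.
\]
The paths through an edge $e$ of $F_\nu$ have total mass at most $F_\nu(e)$. So the expected total change is at most $72\sqrt\delta+5\ip\omega{\nu+\sigma}$. Together with $F'$ and the discarded paths, this gives $\norm{b_\nu-\partial F}=O(\sqrt\delta)$.

A new edge has length at most $6s^2$, and its index $i$ satisfies $2^i\le2+4\lambda$. Thus $\sum_eF(e)2^{i(e)}\le14$, and $F\in\mathcal F$.

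\emph{Information.} Let $E=\sum_{e=(z,z')}F(e)2^{i(e)}(\mathbf 1_z+\mathbf 1_{z'})$. By~\eqref{eq:pick}, the part of $E$ generated from a given end of an edge $e$ of $F_\nu$ is at most $F_\nu(e)(2+4|e|/\sqrt\delta)$ times the conditioned law of the new endpoint. That law is at most $2\kappa^\nu_{x,h}$. Hence $E\le(8/\sqrt\delta)L_\nu$. Since $E$ is supported where $I_\nu\le e^6A$,
\[
E\le(8/\sqrt\delta)\exp(e^6A)\,\pi.
\]

First ignore the entry $u$. The triple $(i,\pm,z)$ has probability at most $E(z)/32$ under $P^\circ[F]$, and at least $\pi(z)/(4\Lambda^2)$ under $\rho^\circ$. Also $\rho^\circ(\bot)=1/2$. So the likelihood ratio is at most $\Lambda^3\exp(e^6A)=\exp(O(A))$.

Given the triple, the law of $u$ is a mixture of product measures whose means $v$ satisfy $|v|\le1$. Each has relative entropy at most $\sum_jv_j^2\le1$ with respect to the uniform law. By convexity and the chain rule, $\KL(P[F]\|\rho)\le\KL(P^\circ[F]\|\rho^\circ)=O(A)$.
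\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flowtests}]
Let $F=F_{\mu,j}$, $F'=F_{\nu,j}$, $P=P[F]$ and $Q=P[F']$. Move from $F$ toward $F'$ in~\eqref{eq:flow}. By optimality of $F$ and convexity of the norm,
\[
0\le\norm{b_\mu-\partial F'}-\norm{b_\mu-\partial F}+\theta_j\ip{\ln(P/\rho_{j+1})}{Q-P}.
\]
Add the same inequality with $\mu$ and $\nu$ exchanged. The triangle inequality gives
\[
\theta_j\big(\KL(P\|Q)+\KL(Q\|P)\big)\le2W_1(\mu,\nu).
\]

Now let $\nu$ be ordinary, and put $d_j=\norm{b_\nu-\partial F_{\nu,j}}$. Lemma~\ref{lem:reroute} and $\theta_kA\le\delta$ give $d_k=O(\sqrt\delta)$. For $j\ge1$, use $F_{\nu,j}$ as a competitor in program $j-1$. Since $K_j=\KL(P[F_{\nu,j}]\|\rho_j)$, this gives $d_{j-1}\le d_j+\theta_{j-1}K_j$. Therefore
\[
d_0\le d_k+2\delta\sum_{j\ge1}2^{-j}K_j=O(\sqrt\delta).
\]
The flow $\bar F=\sum_\mu w(\mu)F_{\mu,0}$ lies in $\mathcal F$, with $P[\bar F]=\rho_0$ and $\partial\bar F=\bar b$. Since $K_0\le\delta$, Pinsker's inequality and Lemma~\ref{lem:decode} give $\norm{\partial F_{\nu,0}-\bar b}=O(\delta^{1/8})$. So $\norm{b_\nu-\bar b}=O(\delta^{1/8})$, with an absolute implied constant. We fix $\delta$ so that this is at most $1/10$.
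\end{proof}

\subsection{The Main Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
(a) Let $W$ be the distance between $\mu$ and $\nu$ after projection and scaling. By~\eqref{eq:jl} and $R\ge cr$, we have $\E W\le1/c$.

In a radial test, the two parameters lie in $[1/4,3/4]$ and differ by at most $\min\{1/2,W/4\}$. The loss is at most $16/3$ times their squared difference, and hence at most $W$. By Lemmas~\ref{lem:flood} and~\ref{lem:flowtests}, the expected loss is at most
\[
8\beta+\Big(\frac1{50\tau\delta}+\frac{k+1}{4\delta}+1\Big)\frac1c=8\beta+O\Big(\frac{\sqrt{\log\log s}}{\beta^2c}\Big).
\]
Here we used $k=O(\log(1/\beta)+\log\log\log s)$. For $C_0$ large enough, this is at most $\eta$.

(b) Fix $\mu$. By~\eqref{eq:jl}, with probability at least $0.9$, none of the at most $s^2$ distances between atoms of $\mu$ and atoms of $\nu$ shrinks by more than half. Then neither does $W_1(\mu,\nu)$. As in the analysis of Flowtree, we take no union bound over the dataset.

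After projection, the expected weight within $cr/2$ of $\nu$ is thus at most $0.2$. Let $r_\nu$ be the least radius of a closed ball about $\nu$ with weight at least $1/2$. By Markov's inequality, $r_\nu>cr/2$ with probability at least $1/2$. Given $G$, the pivot lies in this ball with probability at least $1/2$. If both events occur, then $R\le2r_\nu$.

So with probability at least $1/4$, the following holds after scaling: at least half of the weight is at distance at least $1/2$ from $\nu$, and at least half is within distance $1$ of $\sigma$. Condition on such $G$ and $\sigma$. There are four cases.
\begin{itemize}
\item If $\nu$ is remote, its parameter in the radial test about $0$ is $3/4$. The average parameter is at most $5/8$.
\item If $\nu$ is rare, the flood test has gain at least $1/4$.
\item If $\nu$ is ordinary and $\sum_j2^{-j}K_j>\delta$, the flow tests contribute at least $\delta/8$ to the expected gain.
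\item Otherwise $\norm{b_\nu-\bar b}\le1/10$. The parameter of $\nu$ in the radial test about $\bar b$ is then at most $0.275$. The average parameter is at least $0.3$.
\end{itemize}
In the first and last cases, Pinsker's inequality shows that the radial test has gain at least $1/800$. Gains are never negative, so (b) holds with $c_0=\frac14\min\{\delta/8,1/3200\}$. The running times are verified next.
\end{proof}

\subsection{Floodtree Computation}\label{app:comp}

A test stores $G$, $\sigma$, $R$, $\pi$, the priors $\rho_j$, the measure $\bar b$, and which component was chosen. A query solves $O(1)$ linear programs, one instance of~\eqref{eq:flood}, and at most one instance of~\eqref{eq:flow}. Each has $s^{O(1)}$ variables. By Lemma~\ref{lem:prior}, preprocessing solves $\poly(s,1/\eta)$ such programs for each member of $\supp w$.

The ellipsoid method solves each program to additive error $\epsilon_2$ in time polynomial in its size and $\log(1/\epsilon_2)$. It suffices to take $\epsilon_2=(\eta/s)^{C_1}$, for a large constant $C_1$, for the following reasons.
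\begin{itemize}
\item The second sum in~\eqref{eq:flood} has a polynomially bounded Hessian, since $\varphi''\le1$ and $\pi\ge1/N$. Also $C_\mu\ge1/s$ on its support. Taking a step of size $\sqrt{\epsilon_2}$ toward any competitor shows that~\eqref{eq:best} holds up to $s^{O(1)}\sqrt{\epsilon_2}$. Each doubling in Lemma~\ref{lem:prior} still makes progress at least $1/N-\epsilon_2$.
\item The objective of~\eqref{eq:flow} is $\theta_j$-strongly convex in $P[F]$, whose entries are at least $s^{-O(1)}$. So $P[F_{\mu,j}]$ is obtained with inverse polynomial relative error in each entry.
\item A partial plan within $\epsilon_2$ of optimal violates complementary slackness by at most $\epsilon_2$ in total.
\end{itemize}
The resulting errors are absorbed by the slack in the constants above.

To view Floodtree as a decision tree, label each node with its test, its first arrivals $\xi_{e,1}$, and its list of children. Replace missing children by leaves, and let each leaf list the candidates on its path. The radius $R$ is either $cr$ or is specified by a second data distribution. Round $\rho_j$, $\bar b$ and $\xi_{e,1}$ to $O(\log(ns/\eta))$ bits per number. The ratio of the two smallest times of a Poisson process is uniform on $(0,1)$, so rounding the arrivals changes the query's path with negligible probability. For fixed $\eps$, each path then carries $\poly(s,d,\log\Phi,\log n)$ bits and $O(\log n)$ candidates.

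\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Notation in this proof is local. As in~\cite{KN06}, we represent the elements of a quotient group by uniform distributions on cosets.

\emph{One block.} Let $K=\lceil100C\rceil$, and let $t\ge1$ be an integer. Let $\mathcal Z$ be the family of $t$-subsets of $[Kt]$, and let $\mathcal H=(\mathbb Z_{4|\mathcal Z|})^{\mathcal Z}$. For $i\in[Kt]$, define
\[
V_i=\{v\in\mathcal H:v_z=0\text{ whenever }i\in z\},\qquad \Omega=V_1\times\dots\times V_{Kt}.
\]
Summation maps $\Omega$ onto $\mathcal H$. Encode each of the $Kt$ entries of an element of $\Omega$ by a standard basis vector. Elements that differ in $j$ entries are then at Euclidean distance $\sqrt{2j}$. For $x\in\mathcal H$, let $\mu_x$ be uniform on the preimage of $x$.

If $x-y\in V_i$, translating entry $i$ shows that $W_1(\mu_x,\mu_y)\le\sqrt2$. Suppose instead that $x_z\ne y_z$ for every $z$. Then any preimages of $x$ and $y$ differ in more than $t$ entries. Indeed, otherwise some $z\in\mathcal Z$ would contain all the differing entries, forcing $x_z=y_z$. Independent uniform $x,y$ differ in every coordinate with probability at least $3/4$.

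\emph{The instance.} Take the largest $t$ with $|\Omega|\le\sqrt s$. Since $\ln|\Omega|\le K^{O(t)}$, we have $t=\Omega(\log\log s/\log K)$. Let $m=\lceil16\ln n\rceil\le\sqrt s$. For $x\in\mathcal H^m$, let $\mu_x$ be the uniform mixture of the distributions of its $m$ blocks, where block $j$ gets an extra coordinate equal to $2tj$. After padding with zeros, this is an $s$-distribution on $\{0,\dots,s\}^s$.

Let $\mathsf u$ be the uniform distribution on $\mathcal H^m$. Draw the data $x_1,\dots,x_n$ independently from $\mathsf u$, and draw $i^*$ uniformly from $[n]$. Form the query $y$ from $x_{i^*}$ as follows: independently in each block, choose $i\in[Kt]$ uniformly and add a uniform element of $V_i$. Then $W_1(\mu_y,\mu_{x_{i^*}})\le\sqrt2$.

For $i\ne i^*$, Hoeffding's inequality shows that, except with probability $e^{-m/8}\le n^{-2}$, at least half of the blocks of $y$ and $x_i$ differ in every coordinate. In that case $W_1(\mu_y,\mu_{x_i})\ge\sqrt{2t}/2$. So if $c<\sqrt t/2$, then $i^*$ is the only valid answer with probability at least $1-1/n$. In $\ell_1$ the two distances are $2$ and $t$, and the same conclusion holds for $c<t/2$.

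It remains to show that a deterministic algorithm lists $i^*$ with probability at most $0.08+o(1)$.

\emph{The noise contracts entropy.} The noise is a symmetric Markov kernel $\mathsf T$. It keeps a random set of coordinates and resamples the others, and each coordinate is kept with probability $1/K$. For every distribution $\rho$ on $\mathcal H^m$, we have Shearer's inequality in the form
\begin{equation}\label{eq:shearer}
\KL(\rho\mathsf T\|\mathsf u)\le\KL(\rho\|\mathsf u)/K.
\end{equation}
To see this, expand $\KL(\rho\|\mathsf u)$ over the coordinates by the chain rule. Conditioning reduces entropy, so the relative entropy of the kept coordinates is at most the sum of their terms. Now average over the kept set and use convexity.

\emph{Rectangles.} A transcript $\tau$ is the sequence of labels and choices along a path. The pairs (query, dataset) that produce it form a rectangle $A_\tau\times B_\tau$. Put $\alpha_\tau=\mathsf u(A_\tau)$ and $\beta_\tau=\mathsf u^n(B_\tau)$, so that $\sum_\tau\alpha_\tau\beta_\tau=1$. A fixed dataset allows at most $n^C$ transcripts, and a fixed query allows at most $2^{\sqrt n+1}$. Bounding the two conditional entropies gives
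\begin{equation}\label{eq:rect}
\sum_\tau\alpha_\tau\beta_\tau\ln\frac1{\alpha_\tau}\le C\ln n,\qquad
\sum_\tau\alpha_\tau\beta_\tau\ln\frac1{\beta_\tau}\le\sqrt n+1.
\end{equation}

Define two densities with respect to $\mathsf u$. The first is $g_\tau(x)=\mathsf T(x,A_\tau)/\alpha_\tau$. The second, $h_{\tau,i}$, is the density of $x_i$ in a uniform member of $B_\tau$. The triple $(\tau,i^*,x_{i^*})$ has law
\[
\mathsf P(\tau,i,x)=\tfrac1n\,\alpha_\tau\beta_\tau\,g_\tau(x)\,h_{\tau,i}(x)\,\mathsf u(x).
\]
Omitting the factor $h_{\tau,i}(x)$ gives another probability distribution $\mathsf P'$. Let $\mathcal E$ be the event $g_\tau(x)\le n^{1/8}$.

By~\eqref{eq:shearer} and~\eqref{eq:rect}, $\E_{\mathsf P'}\ln g_\tau(x)\le0.01\ln n$. Since $g\ln g\ge-1$, also $\E_{\mathsf P'}\ln^+g_\tau(x)\le0.01\ln n+1$. Markov's inequality gives $\mathsf P'(\mathcal E)\ge0.92-o(1)$.

Next, $\sum_i\KL(h_{\tau,i}\mathsf u\|\mathsf u)\le\ln(1/\beta_\tau)$. By Pinsker's and Jensen's inequalities and~\eqref{eq:rect},
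\[
|\mathsf P(\mathcal E)-\mathsf P'(\mathcal E)|
\le n^{1/8}\sum_\tau\alpha_\tau\beta_\tau\,\frac1n\sum_i\E_{\mathsf u}|h_{\tau,i}-1|
\le n^{1/8}\sqrt{2(\sqrt n+1)/n}=o(1).
\]

Finally, fix a dataset in $B_\tau$. The probability that $i^*=i$ and the transcript is $\tau$ equals $\alpha_\tau g_\tau(x_i)/n$. So the probability that $\mathcal E$ holds and $i^*$ is listed is at most $n^{1/8}\sqrt n/n=o(1)$. Hence $i^*$ is listed with probability at most $0.08+o(1)$. Averaging over the algorithm's randomness completes the proof.
\end{proof}

\end{document}
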